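\documentclass[10pt,twoside,twocolumn]{IEEEtran}
\usepackage{times,amssymb,amsmath,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\FS}{{\mathfrak S_n}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{Linear Codes in Permutations and Their Limits for Rank Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of permutations of $n$ elements is called a linear code if it is the solution set of a system of linear equations, over any abelian group, in the indicators of inversions. Both constructions of $t$-error-correcting codes for the Kendall tau distance given by Barg and Mazumdar are linear. We study how far they can be improved within this class when $t$ is fixed and $n$ grows. We prove that no linear code exceeds a fraction $2^{-t}+o(1)$ of the sphere packing bound. The upper and lower limits of the best fraction are exactly $2^{-t}$ times those of the lattice packing density of $\ell_1$ balls of radius $t$ in $\Z^n$. In particular, the largest linear single-error-correcting code has size $(\frac12+o(1))(n-1)!$. For binary equations the optimal size is $\Theta(n!/n^{2t})$, and over a fixed prime field $\F_p$ the order $n!/n^t$ is attainable if and only if $p>2t$. In contrast, for distance $\Theta(n^{1+\epsilon})$, $0<\epsilon<1$, binary linear codes attain capacity.
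\end{abstract}

{\bfseries\itshape Index terms}---{\small\bf Inversion, Kendall tau distance, lattice packing, linear codes, Littlewood--Offord problem, rank modulation.}

\section{Introduction}
In the Hamming space, parity checks suffice to construct perfect single-error-correcting codes. This paper asks what parity checks can achieve in the space of permutations.

We write a permutation $\sigma\in\FS$ as a word $(\sigma(1),\dots,\sigma(n))$ in the symbols $[n]=\{1,\dots,n\}$. The {\em Kendall tau distance} $d_\tau(\sigma,\pi)$ is the least number of swaps of neighboring entries that turn $\sigma$ into $\pi$. A code corrects $t$ errors if its minimum distance is at least $2t+1$. Such codes were introduced by Chadwick and Kurz \cite{CK}. They protect data in the rank modulation scheme for flash memory \cite{JSB}, where information is stored in the relative order of the cell charges.

For fixed $t$ a Kendall ball $B_t$ of radius $t$ has $(1+o(1))n^t/t!$ elements, so a $t$-error-correcting code $\cC$ satisfies
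\begin{equation}\label{eq:sp}
 |\cC|\le \frac{n!}{|B_t|}=(1+o(1))\frac{t!\,n!}{n^t}.
\end{equation}
Jiang, Schwartz, and Bruck \cite{JSB} reached half of this bound for $t=1$ by imposing one congruence on the inversion vector. Barg and Mazumdar \cite{BM} gave two constructions for general $t$. The first applies the parity checks of a binary BCH code to the $\binom n2$ indicators of inversions. It guarantees only $\Omega(n!/n^{2t})$ codewords, and they note that they could not close the gap to (\ref{eq:sp}) by this method. The second applies a congruence derived from the Bose--Chowla theorem \cite{BC} to the inversion vector, and comes within a constant factor of (\ref{eq:sp}). They attribute the remaining loss to the choice of the alphabet.

The constant in the second construction improves if one uses denser lattices in the $\ell_1$ metric; see Kova\v cevi\'c \cite{Kov} and Xiao and Zhou \cite{XZ}. In the other direction, the papers \cite{BE,Abd,Abi} exclude perfect codes for many lengths and sharpen the upper bounds for particular parameters, but they do not change the leading term of (\ref{eq:sp}). We know of no earlier bound that makes use of the fact that a code is defined by parity checks.

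\vspace*{1mm}{\em Our results.} We consider all codes defined by linear equations in the indicators of inversions, with any number of equations and any abelian group of coefficients. This class contains the constructions just described. For fixed $t$ we prove that such a code has at most
$$
 (2^{-t}+o(1))\,\frac{n!}{|B_t|}
$$
elements, so no choice of alphabet or coefficients removes the loss. The bound follows from a converse to the second construction of \cite{BM}: every large linear code yields a lattice code in the $\ell_1$ metric of almost the same length and at least almost the same density. Thus the largest linear codes are asymptotically no better than those obtained from inversion vectors, and the codes of \cite{JSB} are asymptotically optimal among linear codes.

We also show that the gap left by the first construction is inherent. Every {\em binary} linear $t$-error-correcting code has size $O(n!/n^{2t})$, so BCH codes are optimal in this class up to a constant factor. Over a fixed field $\F_p$, the order of magnitude in (\ref{eq:sp}) can be reached precisely when $p>2t$.

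These statements do not follow from a count of syndromes. We assume that just one coset corrects errors, and this coset may contain far more permutations than the average one. As an illustration of what a single coset can do, we construct binary linear codes of distance $\Theta(n^{1+\epsilon})$, $0<\epsilon<1$, that attain the capacity $1-\epsilon$ found in \cite{BM}.

Bounding the size of one coset is a problem of Littlewood--Offord type. One step of our proof adapts the Fourier method of Hal\'asz \cite{Hal}, in the dual form used by Nguyen and Vu \cite{NV}. Anticoncentration for a different kind of permutation statistic, such as $\sum_i u_iv_{\sigma(i)}$, was recently studied in \cite{Do,HPZ}.

Section II defines linear codes and describes the patterns that their codewords must avoid. Section III proves the bound for arbitrary groups, and Section IV treats prime fields. The codes that attain capacity are constructed in Section V.

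\section{Linear codes in the Kendall metric space}
For distinct symbols $a,b$ let $z_\sigma(a,b)=1$ if $a$ precedes $b$ in $\sigma$, and $z_\sigma(a,b)=0$ otherwise. The numbers $z_\sigma(a,b)$, $a>b$, are the indicators of inversions. They embed $(\FS,d_\tau)$ isometrically in the binary Hamming space of dimension $N=\binom n2$.\footnote{We index inversions by pairs of symbols. To index them by pairs of positions, as in \cite{BM}, replace each permutation by its inverse.}

\begin{definition}
Let $\Gamma$ be a finite abelian group. Given {\em weights} $w(a,b)\in\Gamma$, $a>b$, put
$$
 F(\sigma)=\sum_{a>b}z_\sigma(a,b)\,w(a,b).
$$
A {\em linear code} over $\Gamma$ is a set $\cC=\{\sigma\in\FS: F(\sigma)=s\}$, where $s\in\Gamma$. It is {\em $\F_p$-linear} if $\Gamma$ is a vector space over $\F_p$, and {\em binary} if moreover $p=2$.
\end{definition}

Let $L(n,d)$ and $L_p(n,d)$ be the largest sizes of a linear and of an $\F_p$-linear code with distance at least $d$.

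A system of equations is one equation over a product of groups. Infinite groups give no new codes, because finitely many nonzero elements of a finitely generated abelian group remain nonzero in a suitable finite quotient. Since $z_\sigma(b,a)=1-z_\sigma(a,b)$, the equations may involve all the $z_\sigma(a,b)$. In particular they may involve the positions $1+\sum_{b\ne a}z_\sigma(b,a)$ of the symbols, or the {\em inversion vector}
$$
 x_\sigma(a)=\sum_{b<a}z_\sigma(a,b),\qquad a=2,\dots,n.
$$
Therefore the definition covers cosets of additive codes under each of the three embeddings used in \cite{BM}. This includes cosets of subgroups of $\Z_2\times\dots\times\Z_n$.

Call a sequence $h_1,\dots,h_k$ in an abelian group {\em $t$-correcting} if
$$
 \sum_i e_ih_i\ne0\quad\text{for all } e\in\Z^k,\ 0<\sum_i|e_i|\le 2t.
$$
Let $\mu(k,t)$ be the least order of a group that contains such a sequence. Equivalently, $\mu(k,t)$ is the least index of a lattice in $\Z^k$ that packs the $\ell_1$ balls of radius $t$. It is nondecreasing in $k$, and counting points in a ball gives
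\begin{equation}\label{eq:mu}
 \mu(k,t)\ge 2^t\binom kt.
\end{equation}
The sequence $1,\dots,k$ modulo $2k+1$ shows that $\mu(k,1)\le 2k+1$ \cite{GW}. We collect the known constructions that we need.

\begin{proposition}\label{prop:known}
Let $n\ge2$ and $t\ge1$.

(a) $L(n,2t+1)\ge n!/\mu(n-1,t)$.

(b) $L_p(n,2t+1)\ge n!/(2pn)^t$ for every prime $p>2t$.

(c) $L_2(n,2t+1)\ge n!/n^{2t}$.
\end{proposition}
\begin{IEEEproof}
(a) This is the argument of \cite{JSB,BM}. The map $\sigma\mapsto x_\sigma$ is injective, and one swap changes one coordinate by $\pm1$. Hence, if $h_2,\dots,h_n$ is $t$-correcting, every level set of $\sum_a x_\sigma(a)h_a$ corrects $t$ errors. Take the largest one.

(b) We apply the same argument to Berlekamp's negacyclic checks \cite{Ber}. Let $q$ be a power of $p$ with $2n\le q\le 2pn$. Choose nonzero $\xi_2,\dots,\xi_n\in\F_q$, distinct up to sign, and put $h_a=(\xi_a,\xi_a^3,\dots,\xi_a^{2t-1})$. If this sequence is not $t$-correcting, there is a nonempty multiset of at most $2t$ nonzero elements $\xi$, no two of them opposite, whose odd power sums of degree less than $2t$ vanish. By Newton's identities $\prod(1-\xi y)$ is an even polynomial in $y$. Then the multiset is closed under negation, a contradiction.

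(c) A shortened binary BCH code of length $N$ and distance at least $2t+1$ has at most $(2N)^t\le n^{2t}$ cosets. As in \cite{BM}, take the coset with the most permutations.
\end{IEEEproof}

Our upper bounds use the minimum distance only through the following observation. Extend the weights by $w(b,a)=-w(a,b)$. Then, for all $a\ne b$, replacing consecutive entries $b,a$ by $a,b$ adds $w(a,b)$ to $F$.

A {\em jump} of {\em length} $k\ge1$ is a word in distinct symbols with one marked end,
$$
 (b_1,\dots,b_k,\underline a)\quad\text{or}\quad(\underline a,b_1,\dots,b_k).
$$
Its {\em value} is $\sum_i w(a,b_i)$ in the first case and $-\sum_iw(a,b_i)$ in the second. This is the change in $F$ when $a$ moves to the other end of the word. A {\em relation} is a nonempty set of jumps on disjoint sets of symbols, with total length at most $2t$ and total value $0$. It {\em occurs} in an ordering of symbols if each of its words appears there as a string of consecutive entries.

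\begin{lemma}\label{lem:free}
If a linear code corrects $t$ errors, then no relation occurs in any of its codewords.
\end{lemma}
\begin{IEEEproof}
Performing the jumps would give a different permutation with the same value of $F$, at distance at most $2t$.
\end{IEEEproof}

Given jumps of total length $k$ on disjoint subsets of an $r$-element set, the probability that they all appear in a uniformly random ordering of this set is
\begin{equation}\label{eq:occ}
 (r-k)!/r!\ \ge\ r^{-k}.
\end{equation}
To see this, treat each word as a single symbol.

\section{Bounds on the size of linear codes}
In this section and the next, $t\ge 1$ is fixed and $n\to\infty$. Implied constants and $o(1)$ terms do not depend on the code, and in this section they do not depend on $\Gamma$. Put
$$
 \gamma=\frac1{100t^2},\qquad n'=\lceil n-n^{1-\gamma}\rceil .
$$
Our main result is the following.

\begin{theorem}\label{thm:main}
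For every fixed $t$,
\begin{equation}\label{eq:main}
 \frac{n!}{\mu(n-1,t)}\le L(n,2t+1)\le(1+o(1))\frac{n!}{\mu(n',t)}.
\end{equation}
In particular, $L(n,2t+1)\le(2^{-t}+o(1))\,n!/|B_t|$, and
$$
 L(n,3)=\big(\tfrac12+o(1)\big)(n-1)!.
$$
\end{theorem}

{\em Remark.} Let $\lambda_n=L(n,2t+1)|B_t|/n!$ be the best packing density of a linear code. Let $\delta_k$ be the best density of a lattice packing of $\ell_1$ balls of radius $t$ in $\Z^k$. Such a ball has $(1+o(1))(2k)^t/t!$ points, so (\ref{eq:main}) gives
$$
 2^{-t}\delta_{n-1}-o(1)\le\lambda_n\le2^{-t}\delta_{n'}+o(1).
$$
Since $n'$ takes every large integer value, $\limsup\lambda_n=2^{-t}\limsup\delta_n$ and $\liminf\lambda_n=2^{-t}\liminf\delta_n$.

We deduce the theorem from a statement about individual codes.

\begin{theorem}\label{thm:str}
Let $t$ be fixed and $n$ sufficiently large. Let $\cC$ be a linear $t$-error-correcting code over $\Gamma$ with $|\cC|\ge n!/n^{t+\gamma}$. Then $\Gamma$ has a subgroup $H$ that contains a $t$-correcting sequence of length $n'$ and satisfies
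$$
 |H|\le(1+o(1))\,n!/|\cC|.
$$
\end{theorem}

By Proposition \ref{prop:known}(b), a largest linear code satisfies the hypothesis. As $|H|\ge\mu(n',t)$, we obtain the upper bound in (\ref{eq:main}). The lower bound is Proposition \ref{prop:known}(a). The remaining claims of Theorem \ref{thm:main} follow from (\ref{eq:mu}) and $\mu(n-1,1)\le2n-1$.

The rest of the section proves Theorem \ref{thm:str}. Write
$$
 \alpha=|\cC|/n!\ge n^{-t-\gamma},\qquad r=\lfloor n^{1/(20t)}\rfloor.
$$
We first restrict the code to a product of symmetric groups of degree $r$. We then show that short sums of weights take at most $(1+o(1))/\alpha$ values. This forces almost every symbol $a$ to have a repeated weight $h_a$, as it does in the inversion vector construction, and these weights form the required sequence.

\subsection{Restriction to blocks}
Cut the first $r\lfloor n/r\rfloor$ positions into intervals of length $r$. Call two permutations equivalent if they differ only in the order of the symbols inside these intervals. The code occupies a fraction at least $\alpha$ of some equivalence class. Fix such a class, and call the sets of symbols in the intervals {\em blocks}.

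In this section $\sigma$ is a uniformly random member of the class. The blocks are ordered independently and uniformly, and
\begin{equation}\label{eq:class}
 \Pr(F(\sigma)=s)\ge\alpha,\qquad F(\sigma)=\text{const}+\sum_Q F_Q,
\end{equation}
where $F_Q$ is the contribution of the pairs inside the block $Q$. A pair or a jump is {\em local} if its symbols lie in one block. A relation is local if each of its jumps is local.

\begin{lemma}\label{lem:blocks}
One can discard $O(r^{2t}\ln n)$ blocks so that no local relation has all its symbols in the remaining blocks.
\end{lemma}
\begin{IEEEproof}
Take a maximal family of local relations no two of which use a common block, and let $\nu$ be its size. These relations occur independently, each with probability at least $r^{-2t}$ by (\ref{eq:occ}). Lemma \ref{lem:free} gives $\alpha\le(1-r^{-2t})^\nu$, so $\nu\le r^{2t}\ln(1/\alpha)$. Discard the at most $2t\nu$ blocks used by the family.
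\end{IEEEproof}

\subsection{Sums of weights}
\begin{lemma}\label{lem:fourier}
There is a set $S\subset\Gamma$ with $|S|\le(1+o(1))/\alpha$ and the following property. After $O(r^2n^{1/4}\ln n)$ blocks are discarded, $S$ contains every sum of at most $n^{1/16}$ terms $\pm w(a,b)$, where the pairs $\{a,b\}$ are local, lie in the remaining blocks, and may repeat.
\end{lemma}
\begin{IEEEproof}
For a character $\chi$ of $\Gamma$ put
$$
 D_Q(\chi)=\sum_{\{a,b\}\subset Q}|1-\chi(w(a,b))|^2,\quad D(\chi)=\sum_QD_Q(\chi).
$$
Condition on the last $r-2$ entries of the ordering of $Q$. The first two entries form a uniformly distributed pair $\{a,b\}$. Its two orders are equally likely, and they give values of $F_Q$ that differ by $w(a,b)$. Since $|1+\zeta|/2\le1-|1-\zeta|^2/8$ for $|\zeta|=1$, we get
$$
 |\E\chi(F_Q)|\le1-\frac{D_Q(\chi)}{8\binom r2}\le e^{-D_Q(\chi)/(4r^2)}.
$$
Let $\Lambda=\{\chi: D(\chi)\le4r^2(t+2)\ln n\}$. By (\ref{eq:class}) and Fourier inversion,
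$$
 \alpha\le\frac1{|\Gamma|}\sum_\chi e^{-D(\chi)/(4r^2)}\le\frac{|\Lambda|}{|\Gamma|}+n^{-t-2}.
$$
Therefore $|\Gamma|/|\Lambda|\le(1+o(1))/\alpha$. For $g\in\Gamma$ define
$$
 \psi(g)=\frac1{|\Lambda|}\sum_{\chi\in\Lambda}\chi(g),\quad
 \rho(g)=\Big(\frac1{|\Lambda|}\sum_{\chi\in\Lambda}|1-\chi(g)|^2\Big)^{1/2},
$$
and let $S=\{g:\rho(g)\le n^{-1/16}\}$. We have $\operatorname{Re}\psi(g)=1-\rho(g)^2/2$, so by orthogonality of characters
$$
 |S|\big(1-\tfrac12n^{-1/8}\big)^2\le\sum_{g\in\Gamma}|\psi(g)|^2=\frac{|\Gamma|}{|\Lambda|}.
$$
This is the required bound on $|S|$.

The sum of $\rho(w(a,b))^2$ over all local pairs is the average of $D$ over $\Lambda$, which is $O(r^2\ln n)$. Hence only $O(r^2n^{1/4}\ln n)$ local pairs have $\rho(w(a,b))>n^{-1/8}$. Discard their blocks. The claim follows because $\rho(-g)=\rho(g)$ and $\rho(g+g')\le\rho(g)+\rho(g')$.
\end{IEEEproof}

Discard the blocks specified in both lemmas, and call the others {\em good}. Since $r^{2t+1}\le n^{3/20}$ and $r^3n^{1/4}\le n^{2/5}$, at most $\sqrt n$ symbols lie outside the good blocks. We record that
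\begin{equation}\label{eq:S}
 |S|\le2n^{t+\gamma}.
\end{equation}
Lemma \ref{lem:blocks}, applied to jumps of length one, gives the following property.

\vspace*{1mm}\noindent(M) {\em If $x_1,\dots,x_k$, $1\le k\le2t$, are pairwise disjoint local pairs in good blocks, then $\sum_i\pm w(x_i)\ne0$ for every choice of signs.}

\vspace*{1mm}\noindent Here $w(x)=w(a,b)$ for $x=\{a,b\}$ with $a>b$.

\subsection{Repeated weights}
A symbol $a$ in a good block is a {\em center} if there is an element $h_a\in\Gamma$ such that $w(a,b)=h_a$ for at least $4t$ symbols $b$ of the same block. We fix one such $h_a$ for each center.

\begin{lemma}\label{lem:centers}
There are at least $n'$ centers.
\end{lemma}
\begin{IEEEproof}
Suppose not, and put $\eta=\frac12n^{-\gamma}$. Then the good blocks contain at least $\eta n$ symbols that are not centers. Call a local pair of such symbols an {\em edge}. There are at most $n/r$ blocks, so by convexity the number of edges is at least $\eta n(\eta r-1)/2\ge\eta^2rn/3$. A block contains at most $r^2$ edges. Hence we can choose $t$ disjoint groups of blocks whose edge sets $T_1,\dots,T_t$ satisfy
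\begin{equation}\label{eq:T}
 n\le\frac{\eta^2rn}{4t}\le|T_i|\le rn .
\end{equation}
Here we used that $\eta^2r\to\infty$. An edge meets fewer than $2r$ edges, itself included. Color the edges greedily with $2r$ colors so that distinct edges of the same color are disjoint.

For $X=(x_1,\dots,x_t)\in T_1\times\dots\times T_t$ put $w(X)=\sum_iw(x_i)$. This sum lies in $S$. Call $X$ {\em exceptional} if there is a tuple $Y=(y_1,\dots,y_t)$ in the same product with $w(Y)=w(X)$ for which
$$
 J=\{i: x_i\cap y_i=\emptyset\}
$$
is nonempty. We first show that few tuples are exceptional.

Fix one such $Y$ for each exceptional $X$, and let $j=\min J$. By (M) we have $|J|\le t-1$. The {\em record} of $X$ consists of the following data:
\begin{itemize}
\item the set $J$ and the edges $x_i$, $i\ne j$;
\item the edges $y_i$, $i\notin J$;
\item the colors of the edges $y_i$, $i\in J$, and the color of $x_j$.
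\end{itemize}
Since $y_i$ meets $x_i$ for $i\notin J$, there are at most $2^t(rn)^{t-1}(2r)^{t+1}$ records.

Let $X\ne X'$ have the same record, and let $Y,Y'$ be their partners. Subtracting $w(X')=w(Y')$ from $w(X)=w(Y)$ gives
\begin{equation}\label{eq:diff}
 w(x_j)-w(x'_j)-\sum_{i\in J}\big(w(y_i)-w(y'_i)\big)=0.
\end{equation}
This equation has at most $2t$ terms. The edges $x_j,x_j'$ are distinct and have the same color, so they are disjoint. For $i\in J$ the edges $y_i,y'_i$ are either disjoint or equal, and in the latter case we cancel them. Edges from different sets $T_i$ are disjoint, and $x_j\cap y_j=x'_j\cap y'_j=\emptyset$. Thus (\ref{eq:diff}) contradicts (M) unless $x_j$ meets $y'_j$ or $x'_j$ meets $y_j$.

If $k$ tuples share a record, then their edges $x_j$ are distinct, and each of their edges $y_j$ meets fewer than $2r$ of these. It follows that $\binom k2\le2rk$, that is, $k\le4r+1$. The number of exceptional tuples is therefore $O(r^{2t+1}n^{t-1})=o(n^t)$. By (\ref{eq:T}), at least half of all tuples are not exceptional.

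Now let $X$ be nonexceptional and $w(Y)=w(X)$. Then $y_i$ meets $x_i$ for every $i$. There are at most $(2r)^{t-1}$ choices for $y_1,\dots,y_{t-1}$, and they determine $g=w(y_t)$. We have $y_t=\{a,b\}$ with $a\in x_t$ and $w(a,b)=\pm g$. As $a$ is not a center, this leaves at most $16t$ choices for $y_t$. Consequently,
$$
 |S|\ge\frac{\frac12\big(\eta^2rn/(4t)\big)^t}{16t\,(2r)^{t-1}}
 =\Omega(\eta^{2t}rn^t)=\Omega\big(n^{t+\frac3{100t}}\big).
$$
This contradicts (\ref{eq:S}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:str}}
We claim that the sequence $(h_a)$, indexed by the centers, is $t$-correcting. Suppose that $\sum e_ah_a=0$ with $0<\sum|e_a|\le2t$. For each $a$ in the support of $e$ choose $|e_a|$ symbols $b$ in its block with $w(a,b)=h_a$. Each center has at least $4t$ candidates, so the chosen symbols can be taken distinct from each other and from the support of $e$. Form a jump from $a$ and its chosen symbols, with $a$ marked and placed last if $e_a>0$ and first if $e_a<0$. Its value is $e_ah_a$. These jumps make up a local relation in good blocks, contrary to Lemma \ref{lem:blocks}.

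Let $H$ be the subgroup generated by the $h_a$. By Lemmas \ref{lem:fourier} and \ref{lem:centers}, it remains to show that $H\subset S$. Let $W_j$ be the set of sums of at most $j$ terms $\pm h_a$, and let $K=\lfloor n^{1/16}\rfloor$. Then $W_K\subset S$ and $|W_t|\ge\binom{n'}t=\Omega(n^t)$.

Suppose that $H\ne W_K$. Then $W_j\ne W_{j-1}$ for all $1\le j\le K$. For each positive multiple $j\le K-t$ of $2t+1$ choose $g_j\in W_j\setminus W_{j-1}$. The translate $g_j+W_t$ lies in $W_{j+t}\setminus W_{j-t-1}$, so these translates are disjoint subsets of $S$. This gives $|S|=\Omega(n^{t+1/16})$, contrary to (\ref{eq:S}). Hence $H=W_K\subset S$, and Theorems \ref{thm:str} and \ref{thm:main} are proved.

{\em Remark.} It is known that $\mu(n,t)\le(2t+1+o(1))n^t$ \cite[Thm.~4.1]{Kov}. For $t\ge2$ we do not determine the asymptotics of $\mu(n,t)$; Theorem \ref{thm:main} shows that this is the only unknown in the problem. Note also that a $t$-correcting sequence has distinct $t$-fold sums. Therefore linear codes larger than $(1+c)\,n!/n^t$, with $c>0$ fixed, would yield Sidon sets of order $t$ in abelian groups that are denser than those of Bose and Chowla.

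\section{Linear codes over prime fields}
The order of magnitude of the best $\F_p$-linear code depends on $p$.

\begin{theorem}\label{thm:fields}
For fixed $t\ge1$ and a fixed prime $p$,
$$
 \frac{L_p(n,2t+1)}{n!}=\begin{cases}
 \Theta(n^{-2t})&\text{if }p=2\\
 O(n^{-t-\gamma})&\text{if }2<p\le2t\\
 \Theta(n^{-t})&\text{if }p>2t.\end{cases}
$$
\end{theorem}

The last case follows from (\ref{eq:sp}) and Proposition \ref{prop:known}(b). The middle case follows from Theorem \ref{thm:str}, since for $p\le2t$ the equality $ph=0$ rules out $t$-correcting sequences. In view of Proposition \ref{prop:known}(c), it remains to prove the upper bound for $p=2$.

In the rest of this section $\Gamma$ is a vector space over $\F_2$, and all constants depend only on $t$. In characteristic two the jump $(b,b',\underline a)$ has value $w(a,b)-w(a,b')$. Thus equal sums of weights give a relation even when the pairs involved overlap. For a subspace $H\subset\Gamma$, call $\{a,b\}$ an {\em $H$-pair} if $w(a,b)\in H$.

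\subsection{Relations in a random ordering}
The next proof is a second moment computation for a spread measure, in the sense of \cite{FKNP}.

\begin{lemma}\label{lem:second}
There is $c>0$ with the following property. Let $V_1,\dots,V_t$ be disjoint sets of $\ell\ge8|H|^{1/(2t)}$ symbols each. Suppose that each $V_i$ contains at least $\ell^2/32$ $H$-pairs. If the sets are ordered independently and uniformly at random, then with probability at least $c$ a relation occurs in the concatenation of the orderings.
\end{lemma}
\begin{IEEEproof}
Consider the tuples $X=(x_1,\dots,x_t)$ in which $x_i$ is an $H$-pair in $V_i$. There are at least $(\ell^2/32)^t\ge2|H|$ of them, and their sums $\sum_iw(x_i)$ lie in $H$. Let $\mathcal T$ be the set of tuples that share their sum with another tuple. At most $|H|$ tuples are left out, so $|\mathcal T|=\Omega(\ell^{2t})$. Permuting the tuples with each given sum cyclically, we obtain a bijection $X\mapsto Y$ of $\mathcal T$ that preserves sums and has no fixed points.

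Associate a relation $R(X)$ with each $X\in\mathcal T$ as follows. If $x_i$ and $y_i$ are disjoint, include each of them, written in increasing order, as a jump of length one. If $x_i=\{a,b\}$ and $y_i=\{a,b'\}$ with $b\ne b'$, include the jump $(b,b',\underline a)$. If $x_i=y_i$, include nothing. The total length is between $2$ and $2t$, and the total value is $\sum_i(w(x_i)+w(y_i))=0$.

Let $A(X)$ be the set of ordered pairs of consecutive symbols in the words of $R(X)$. It has either no element or two elements in each $V_i$. We claim that for uniformly random $X\in\mathcal T$ and any set $P$ of at most $2t$ ordered pairs,
\begin{equation}\label{eq:spread}
 \Pr(P\subset A(X))=O(\ell^{-|P|}).
\end{equation}
Let $W$ be the set of symbols used by $P$, and suppose that $P\subset A(X)$. If $P$ has one element in $V_i$, then $|W\cap x_i|+|W\cap y_i|\ge2$. If it has two, this sum equals $4$. Summing over $i$, we see that $X$ or $Y$ uses at least $|P|$ symbols of $W$. There are $O(1)$ ways to choose these symbols, and at most $\ell^{2t-|P|}$ tuples use $|P|$ given symbols. Both $X$ and $Y$ are uniform on $\mathcal T$, so (\ref{eq:spread}) follows.

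Now define a function of the random orderings by
$$
 Z=\frac1{|\mathcal T|}\sum_{X\in\mathcal T}\ell^{|A(X)|}\,\mathbf 1\{R(X)\text{ occurs}\}.
$$
By (\ref{eq:occ}), $\E Z\ge1$. If $R(X)$ and $R(X')$ can occur together, then the pairs of $A(X)\cup A(X')$ join into disjoint words, of total length at most $4$ in each $V_i$. Since $\ell\ge8$, the exact formula in (\ref{eq:occ}) shows that both occur with probability at most $(2/\ell)^{|A(X)\cup A(X')|}$. With $X,X'$ independent and uniform on $\mathcal T$, we get from (\ref{eq:spread})
\begin{align*}
 \E Z^2&\le2^{4t}\,\E_{X,X'}\,\ell^{|A(X)\cap A(X')|}\\
 &\le2^{4t}\,\E_X\sum_{P\subset A(X)}\ell^{|P|}\Pr\nolimits_{X'}(P\subset A(X'))=O(1).
\end{align*}
Hence $\Pr(Z>0)\ge(\E Z)^2/\E Z^2=\Omega(1)$.
\end{IEEEproof}

\begin{lemma}\label{lem:amplify}
Let $U$ be a set of $u\ge2$ symbols in which at least half of the pairs are $H$-pairs. The probability that no relation occurs in a uniformly random ordering of $U$ is $O(|H|/u^{2t})$.
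\end{lemma}
\begin{IEEEproof}
Put $\ell=\lceil8|H|^{1/(2t)}\rceil$ and $k=\lfloor u/(8t\ell)\rfloor$. Reveal the ordering from left to right in $k$ rounds, each consisting of $t$ intervals of length $\ell$. At most $u/8$ symbols are revealed in total, and they belong to at most a quarter of the pairs of $U$. Therefore at every stage at least a quarter of the pairs of unrevealed symbols are $H$-pairs.

Given the past, the expected proportion of $H$-pairs in the next interval is thus at least $1/4$. With probability at least $1/8$ this proportion is at least $1/8$, and then the interval contains at least $\frac18\binom\ell2\ge\ell^2/32$ $H$-pairs. Given their sets of symbols, the intervals of a round are ordered independently and uniformly. By Lemma \ref{lem:second}, each round contains a relation with probability at least $8^{-t}c$, whatever happened in the earlier rounds. The probability in question is at most
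$$
 (1-8^{-t}c)^k=O\big((k+1)^{-2t}\big)=O\big((\ell/u)^{2t}\big),
$$
and $\ell^{2t}=O(|H|)$.
\end{IEEEproof}

\subsection{The upper bound for binary codes}
Let $\cC$ be a binary linear $t$-error-correcting code, and let $\sigma$ be uniform on $\FS$. Put $m=\lfloor n/4\rfloor$ and reveal the {\em unordered} pairs $x_j=\{\sigma(2j-1),\sigma(2j)\}$, $j=1,\dots,m$, one at a time. For $0\le j\le m$ let $H_j$ be the span of $w(x_1),\dots,w(x_j)$, and let $U_j$ be the set of the other $n-2j$ symbols.

Given $x_1,\dots,x_j$, the ordering of $U_j$ and the orders inside the $j$ pairs are independent and uniform. If we also fix the ordering of $U_j$, then $F(\sigma)$ is uniform on a coset of $H_j$. By Lemma \ref{lem:free},
\begin{equation}\label{eq:cond}
 \Pr(\sigma\in\cC\mid x_1,\dots,x_j)\le\frac{f(U_j)}{|H_j|},
\end{equation}
where $f(U)$ is the probability that no relation occurs in a random ordering of $U$.

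Let $\theta$ be the least $j\in\{0,\dots,m\}$ for which at least half of the pairs in $U_j$ are $H_j$-pairs, and let $\theta=\infty$ if there is none. The event $\theta=j$ is determined by $x_1,\dots,x_j$. On this event Lemma \ref{lem:amplify} applies with $u\ge n/2$, so the right-hand side of (\ref{eq:cond}) is $O(n^{-2t})$. Therefore
$$
 \Pr(\sigma\in\cC,\ \theta\le m)=O(n^{-2t}).
$$
If $j<m$ and $\theta>j$, then $|H_{j+1}|=2|H_j|$ with conditional probability at least $1/2$. By induction,
$$
 \E\big[\mathbf 1\{\theta>j\}/|H_j|\big]\le(3/4)^j,\qquad 0\le j\le m.
$$
Using (\ref{eq:cond}) with $j=m$, we obtain $\Pr(\sigma\in\cC,\ \theta>m)\le(3/4)^m$. Thus $|\cC|/n!=O(n^{-2t})$, which finishes the proof of Theorem \ref{thm:fields}.

\section{Binary linear codes that attain capacity}
Let $d=\Theta(n^{1+\epsilon})$ with $0<\epsilon<1$ fixed. Barg and Mazumdar \cite{BM} proved that the best rate $\ln|\cC|/\ln n!$ of a code with distance $d$ tends to $1-\epsilon$. A binary linear code of length $N$ and Hamming distance $d$ has at least $2^{d-1}>n!$ cosets, so averaging over its cosets gives nothing in this range. Nevertheless, suitably chosen binary checks attain the capacity.

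Codes of this rate were constructed by Mazumdar, Barg, and Z\'emor \cite{MBZ}. The new point here is linearity over $\F_2$ in the inversions. The last step of the proof is the multilevel Construction C of Leech and Sloane \cite{LS}.

\begin{theorem}
If $d=\Theta(n^{1+\epsilon})$, where $0<\epsilon<1$ is fixed, then
$$
 L_2(n,d)\ge(n^2/d)^n\,e^{-O(n)}.
$$
Consequently, $\ln L_2(n,d)/\ln n!\to1-\epsilon$.
\end{theorem}
\begin{IEEEproof}
Put $m=\lfloor n^2/(8d)\rfloor$, $k=\lfloor n/m\rfloor$, and $\nu=(k-1)m\ge n-2m$. Split the symbols into markers $v_1,\dots,v_m$, classes $D_1,\dots,D_{k-1}$ of size $m$, and fewer than $m$ spare symbols. We impose four groups of checks, all modulo $2$.

(i) By prescribing individual values $z_\sigma(a,b)$, require that the markers appear in the order $v_1,\dots,v_m$, that all symbols of the classes precede $v_m$, and that the spare symbols follow $v_m$ in a fixed order. The markers then cut the word into $m$ cells, the $j$th of which ends with $v_j$. Let $c_a\in[m]$ be the cell of a symbol $a$ from one of the classes. The indicator of $c_a=j$ is
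$$
 y_{aj}=z_\sigma(a,v_j)-z_\sigma(a,v_{j-1}),
$$
where the second term is absent for $j=1$. Hence every $\F_2$-valued function of $c_a$ is a linear form in the $z_\sigma(a,v_j)$.

(ii) Require that $\sum_{a\in D_i}y_{aj}\equiv1$ for all $i,j$. Each of the $m$ cells then contains at least one, and hence exactly one, of the $m$ symbols of $D_i$.

(iii) For $1\le i\le k-2$ and $a\in D_{i+1}$ require that $\sum_{b\in D_i}z_\sigma(b,a)\equiv c_a$. The sum equals $c_a$ if the symbol of $D_i$ in the cell of $a$ precedes $a$, and $c_a-1$ otherwise. So the symbols in every cell appear in the order of their classes.

Exactly $(m!)^{k-1}$ permutations satisfy (i)--(iii). In each of them a symbol $a\in D_i$ occupies position $(c_a-1)k+i$.

(iv) For each $i\ge0$ with $2^i\le m$ take an inclusion-maximal binary linear code of length $\nu$ whose nonzero words have weight greater than $\nu/2^i$. By maximality, every coset contains a word of weight at most $\nu/2^i$. The number of cosets is therefore at most $(e2^i)^{\nu/2^i}$. Require that the $i$th binary digits of the numbers $c_a$ form a vector in a prescribed coset. There are at most
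$$
 \prod_{i\ge0}(e2^i)^{\nu/2^i}=(2e)^{2\nu}
$$
ways to prescribe the cosets. The best choice gives a binary linear code $\cC$ with
$$
 |\cC|\ge\frac{(m!)^{k-1}}{(2e)^{2\nu}}\ge\Big(\frac m{4e^3}\Big)^{\nu}\ge(n^2/d)^ne^{-O(n)},
$$
where we used $\nu\ge n-2m$ and $m\ln m=o(n)$.

Take two distinct codewords, with cells $c_a$ and $c'_a$, and let $i$ be the lowest digit in which these differ for some $a$. By (iv), $c_a-c'_a$ is an odd multiple of $2^i$ for more than $\nu/2^i$ symbols. Hence $\sum_a|c_a-c'_a|\ge\nu$, and the positions of the symbols differ by at least $k\nu$ in total. One swap moves two symbols by one position each. The Kendall distance is therefore at least $k\nu/2\ge(4-o(1))d$, which exceeds $d$ for large $n$.

This proves the inequality. The statement about the rate follows from it and the upper bound of \cite{BM}.
\end{IEEEproof}

We end by noting the scope of the upper bounds. They concern linear codes and a fixed number of errors, and they place no restriction on nonlinear codes. For $2<p\le2t$, Theorem \ref{thm:fields} shows that a power of $n$ is lost, but we have not determined the exponent.

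\begin{thebibliography}{99}
\bibitem{Abd} A. Abdollahi, J. Bagherian, F. Jafari, M. Khatami, F. Parvaresh, and R. Sobhani, ``New upper bounds on the size of permutation codes under Kendall $\tau$-metric,'' arXiv:2303.02349.
\bibitem{Abi} A. Abiad, D. Jaramillo-Velez, K. D. Morris, and J. Rosenthal, ``Permutation codes via spectral graph theory,'' arXiv:2611.14819.
\bibitem{BM} A. Barg and A. Mazumdar, ``Codes in permutations and error correction for rank modulation,'' {\em IEEE Trans. Inform. Theory}, vol. 56, 2010; arXiv:0908.4094.
\bibitem{Ber} E. R. Berlekamp, {\em Algebraic Coding Theory}. McGraw-Hill, 1968, Ch. 9.
\bibitem{BC} R. C. Bose and S. Chowla, ``Theorems in the additive theory of numbers,'' {\em Comment. Math. Helv.}, vol. 37, pp. 141--147, 1962.
\bibitem{BE} S. Buzaglo and T. Etzion, ``Bounds on the size of permutation codes with the Kendall $\tau$-metric,'' {\em IEEE Trans. Inform. Theory}, vol. 61, 2015; arXiv:1408.4963.
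\bibitem{CK} H. Chadwick and L. Kurz, ``Rank permutation group codes based on Kendall's correlation statistic,'' {\em IEEE Trans. Inform. Theory}, vol. 15, 1969.
\bibitem{Do} V. H. Do, H. H. Nguyen, K. H. Phan, T. Tran, and V. H. Vu, ``The anti-concentration phenomenon with respect to random permutations,'' arXiv:2512.21779.
\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan, and J. Park, ``Thresholds versus fractional expectation-thresholds,'' {\em Ann. of Math.}, vol. 194, 2021.
\bibitem{GW} S. W. Golomb and L. R. Welch, ``Perfect codes in the Lee metric and the packing of polyominoes,'' {\em SIAM J. Appl. Math.}, vol. 18, pp. 302--317, 1970.
\bibitem{Hal} G. Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' {\em Period. Math. Hungar.}, vol. 8, pp. 197--211, 1977.
\bibitem{HPZ} Z. Hunter, C. Pohoata, and D. G. Zhu, ``A Hal\'asz-type theorem for permutation anticoncentration,'' arXiv:2601.06019.
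\bibitem{JSB} A. Jiang, M. Schwartz, and J. Bruck, ``Correcting charge-constrained errors in the rank-modulation scheme,'' {\em IEEE Trans. Inform. Theory}, vol. 56, 2010.
\bibitem{Kov} M. Kova\v cevi\'c, ``Lattice packings of cross-polytopes from Reed--Solomon codes and Sidon sets,'' arXiv:2111.03343.
\bibitem{LS} J. Leech and N. J. A. Sloane, ``Sphere packings and error-correcting codes,'' {\em Canad. J. Math.}, vol. 23, 1971.
\bibitem{MBZ} A. Mazumdar, A. Barg, and G. Z\'emor, ``Constructions of rank modulation codes,'' {\em IEEE Trans. Inform. Theory}, vol. 59, 2013; arXiv:1110.2557.
\bibitem{NV} H. Nguyen and V. Vu, ``Optimal inverse Littlewood--Offord theorems,'' {\em Adv. Math.}, vol. 226, 2011.
\bibitem{XZ} A. Xiao and Y. Zhou, ``On the packing density of Lee spheres,'' {\em Des. Codes Cryptogr.}, vol. 92, 2024.
\end{thebibliography}

\end{document}
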